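# Where Unlearnable Samples Come From: Robust Capacity and the Saturation of Adversarial Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Chung (2026) trace the failure of robust teachers to samples that the student cannot learn robustly. Their theory creates these samples by forbidding the student to use one feature. We ask whether such samples arise by themselves, and how they then affect distillation. We keep their cubic student and their loss, remove the constraint, give the data many robust features of strength $\alpha$, and train against the full $\ell_\infty$ adversary of radius $\epsilon$. One filter classifies all clean data. Yet, for a fixed number of patches and $m\lesssim(\alpha/\epsilon)^3$, we prove that $m$ filters can robustly classify only $\Theta(m^{2/3}\alpha/\epsilon)$ features. Suppose this is a small fraction $\rho$ of the features, and the teacher is confident on a fraction $A$ of the data and uncertain on the rest. We prove that every minimizer of the distillation objective has robust accuracy

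$$\Theta\big(\min\{A,\ \rho^{6/5},\ \rho^{3/2}/\sqrt A\}\big).$$

As the teacher improves, the student improves, saturates, and then deteriorates. The law holds with infinite data, so robust teachers can fail without any overfitting.

## 1. Introduction

Adversarial distillation (AD) trains a small student to match a robust teacher on attacked inputs (Goldblum et al., 2020). Its benefit is not monotone in the teacher's quality. Zi et al. (2021) observed that student robustness grows with teacher strength only up to a point and then declines. They called this *robust saturation*.

Lee and Chung (2026) connect the problem to the *robustly unlearnable set*, the training samples that a given architecture consistently fails on. In a patch model, they prove that a teacher confident on this set makes the student memorize noise, while an uncertain teacher does not. Unlearnability itself is an assumption of that model: all filters are constrained to be orthogonal to a designated feature. The unlearnable set therefore depends on neither the width nor the attack radius, although in their experiments it depends strongly on both the architecture and the radius.

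This suggests a question. *Why should a robust feature be unlearnable at all, and what happens to distillation when the student chooses which features to give up?*

We show that the adversary makes features compete for filters. Every stored feature increases the attacker's influence on all samples, including those the student has abandoned. The teacher's confidence on the abandoned samples determines how heavily this influence is penalized, and hence how many features the student keeps. We make three contributions.

- First, we determine the robust capacity of the cubic student up to constants. We also determine it exactly when the layers above the first are arbitrary (Theorems 4.6 and 4.7).
- Second, we determine the optimal student's robust accuracy, up to constants, as a function of the teacher's coverage of the data (Theorem 4.8). A perfectly robust teacher gives $\rho^{3/2}$ and the best teacher in our family gives $\rho^{6/5}$, although the architecture can reach $\rho$.
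- Finally, we show that the abandoned features are the rarest ones, and that removing them from the objective recovers accuracy $\Theta(\rho)$ (Proposition 4.9).

Our results describe minimizers and sublevel sets of the objective. We do not prove that gradient descent finds a minimizer.

## 2. Related Work

**Adversarial Distillation and Robust Saturation.** The closest work is Lee and Chung (2026), which builds on Li and Li (2025). It follows gradient descent for two extreme teachers, with $O(\log d)$ unlearnable samples and a training adversary confined to the signal direction. Its failure mechanism is memorization of a finite sample. We use the same unrestricted adversary in training and evaluation, and our mechanism persists on the population. For ordinary distillation, Busbridge et al. (2025) fit a scaling law with a capacity gap and analyze a kernel example. Bao et al. (2020) show that convex surrogates are not calibrated for robust linear classification. Theorem 4.8 quantifies a related discrepancy for networks.

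**Capacity and Robustness.** Robustness can require larger models (Madry et al., 2018; Nakkiran, 2019). Bubeck et al. (2021) conjectured a tradeoff between width and Lipschitz constant for fitting random labels, which Shmalo (2026) proves up to a logarithm for piecewise-linear activations. Our data, in contrast, are linearly separable with noiseless labels. The idea that sharing neurons among features creates vulnerability is due to Elhage et al. (2022); see also Stevinson et al. (2026). Elimadi (2026) observes that adversarially trained toy models drop features. Garg et al. (2026) bound the number of linearly decodable features without an input adversary. To our knowledge, neither the capacity law nor the saturation law was known.

**Mathematical Tools.** Lemma B.1 is a rank-sensitive form of the diagonal inequality of Aron and Globevnik (1989). Lemma D.1 uses the sampling argument of Talagrand (1990), as presented by Cohen and Peng (2015). Lemma D.2 uses the partition argument of Lovász (1966), which is also known from matrix paving (Berman et al., 1988). It sharpens the trace bound that Jiang et al. (2026) use for analog codes.

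## 3. Empirical Motivation

Three observations of Lee and Chung (2026) on CIFAR-10 guide the model.

1. The unlearnable set depends on capacity. It has 8,979 samples for MobileNet-V2, 5,217 for ResNet-18, and 1,697 for WRN-28-10.
2. It depends on the adversary. For ResNet-18 it grows from 38 samples at radius $2/255$ to 7,865 at radius $10/255$.
3. It overlaps heavily across seeds and training methods.

Together these suggest a shared budget that tightens with the radius and is spent in a reproducible order. We therefore replace the single forbidden feature by $K$ features, each of which is easy to learn alone.

## 4. Theoretical Analysis

### 4.1 Problem Setup

The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants only.

**Definition 4.1 (Data).** Fix $P\ge2$, $d\ge K$ and $\alpha,\epsilon>0$. A sample has a label $y\in\{\pm1\}$, a feature $k\in[K]$, and an input $X=(x_1,\dots,x_P)\in(\mathbb R^d)^P$. One patch equals $\alpha y e_k$. The others are noise patches, which vanish on the first $K$ coordinates and have $\ell_\infty$ norm at most $\epsilon$. Let $\mathcal D$ be any distribution of such samples, and let $\pi_k$ be the probability of feature $k$.

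Thus $\mathcal D$ may be a population or a training set. The Gaussian noise patches of Lee and Chung (2026) satisfy the $\ell_\infty$ bound on their high-probability event.

**Definition 4.2 (Student).** The student is $f_g(X)=\sum_{p=1}^P g(x_p)$, where $g(x)=\sum_{r=1}^m\langle w_r,x\rangle^3$ and the weights are unconstrained. Let $\mathcal C_m$ be the closure of this set of cubic forms. The robust margin and robust accuracy are

$$\mu_g(X,y)=\min_{\|\Delta\|_\infty\le\epsilon}y f_g(X+\Delta),\qquad \operatorname{Acc}(g)=\Pr_{\mathcal D}[\mu_g>0].$$

This is the network of Lee and Chung (2026), since their activation satisfies $\phi(z)-\phi(-z)=z^3$. We take the closure so that minimizers exist.

**Definition 4.3 (Teacher).** A teacher knows a nonempty set $\mathcal T\subseteq[K]$ of features. Its margin on a clean sample with feature $k$ is $\gamma_k$, where $\gamma_k\in[1,\infty]$ for $k\in\mathcal T$ and $\gamma_k=0$ otherwise. Its *coverage* is $A=\sum_{k\in\mathcal T}\pi_k$.

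**Definition 4.4 (Objective).** With $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=(1+e^{-z})^{-1}$, let

$$L(g)=\mathbb E_{\mathcal D}\big[\sigma(\gamma_k)\,\ell(\mu_g)+\sigma(-\gamma_k)\,\ell(-\mu_g)\big].$$

This is the AD objective of Lee and Chung (2026), with the attack ranging over the whole ball. Adversarial training (AT) is the case $\gamma_k=\infty$ for all $k$. Set

$$\kappa=\frac{\alpha^3}{P\epsilon^3},\qquad J_*=m^{2/3}\kappa^{1/3},\qquad \rho=\frac{J_*}{K}.$$

**Condition 4.5.** For a sufficiently large universal constant $C$:

- (C1) The features are roughly balanced: $1/(2K)\le\pi_k\le2/K$ for all $k$.
- (C2) The student is narrow: $\rho\le1/C$.
- (C3) The signal is strong: $\kappa\ge CK\log^4(2K)$.

Under (C3), the cubic teacher $\Gamma\sum_{k\in\mathcal T}(x_k/\alpha)^3$ with $\Gamma\ge1$ is robust exactly on the features in $\mathcal T$, by Lemma B.2 with $m=|\mathcal T|$. Its coverage $A$ is therefore its robust accuracy.

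### 4.2 Main Theoretical Results

**Capacity Creates the Unlearnable Set.** The single filter $e_1+\dots+e_K$ classifies every clean sample. Under attack, the number of usable features is limited. The first two theorems do not need Condition 4.5.

**Theorem 4.6 (Robust Capacity).**

1. For every $g\in\mathcal C_m$, at most $\min\{4J_*,64\kappa\}$ features occur in samples with $\mu_g>0$.
2. For every set of at most $\min\{J_*/4,\kappa/16\}$ features, some network of width $m$ has $\mu_g>0$ on all samples with those features.

No choice of activation or depth removes the limit. Consider classifiers $F(Wx_1,\dots,Wx_P)$ with $W\in\mathbb R^{m\times d}$ and $F$ arbitrary. Say that such a classifier *learns* $k$ if it is robust on all noise-free samples with feature $k$, for both labels and all patch positions.

**Theorem 4.7 (Exact Capacity of a First Layer).** The largest number of features that such a classifier can learn is

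$$\min\big\{K,\ m\,(\lceil\alpha/(2\epsilon)\rceil-1)\big\}.$$

**The Teacher Decides How Much Capacity Is Used.** Under Condition 4.5, Theorem 4.6 shows that the best robust accuracy in $\mathcal C_m$ is $\Theta(\rho)$. Distillation reaches polynomially less.

**Theorem 4.8 (Saturation Law).** Under Condition 4.5, $L$ attains its minimum on $\mathcal C_m$, and every minimizer $g$ satisfies

$$\operatorname{Acc}(g)=\Theta\big(\min\{A,\ \rho^{6/5},\ \rho^{3/2}A^{-1/2}\}\big).$$

| Teacher coverage | Student robust accuracy | Effect of a better teacher |
|---|---|---|
| $A\le\rho^{6/5}$ | $\Theta(A)$ | helps |
| $\rho^{6/5}\le A\le\rho^{3/5}$ | $\Theta(\rho^{6/5})$ | none, up to constants |
| $\rho^{3/5}\le A\le1$ | $\Theta(\rho^{3/2}/\sqrt A)$ | harms |

The Good Teacher of Lee and Chung (2026) corresponds to $A=\Theta(\rho)$. Their Bad Teacher and AT correspond to $A=1$. For example, let $P=2$ and $m=\alpha/\epsilon=\sqrt K$. The student has room for $\Theta(K^{5/6})$ features. It learns $\Theta(K^{4/5})$ from the Good Teacher and $\Theta(K^{3/4})$ from a perfectly robust one.

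Write $\Psi=\min\{\rho^{6/5},\rho^{3/2}A^{-1/2}\}$.

**Proposition 4.9 (Other Optimizers, Consistency, and Masking).** Under Condition 4.5:

1. Every $g\in\mathcal C_m$ with $L(g)\le L(0)$ satisfies $\Pr[\mu_g\ge\tau]\lesssim\tau^{-1/3}\Psi$ for all $\tau>0$.
2. For each feature, a minimizer of $L$ is robust on almost all or almost none of its samples. If $\gamma_j=\gamma_k$, $\pi_j>\pi_k$, and the minimizer is robust on $k$, then it is robust on $j$.
3. Let $|\mathcal T|=\lfloor J_*/4\rfloor$, and set the loss to zero on samples with $k\notin\mathcal T$. Every $g\in\mathcal C_m$ within $\eta$ of the infimum of this masked objective has $\operatorname{Acc}(g)\ge\rho/16-12\eta$.

### 4.3 Proof Sketch: The Price of a Feature

Call $g$ *pure* if it depends only on the first $K$ coordinates. The problem reduces to pure forms because the adversary can erase the noise. For a pure form, define

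$$G=\max_{\|\delta\|_\infty\le\epsilon}g(\delta),\qquad \Lambda=PG,\qquad b_k=\min_{\|\delta\|_\infty\le\epsilon}g(\alpha e_k+\delta).$$

Since $g$ is odd, every sample with feature $k$ has robust margin

$$\mu_k=b_k-(P-1)G\le b_k-\Lambda/2.\tag{1}$$

We call $\Lambda$ the *leak*. A feature that the student ignores has margin exactly $-\Lambda$.

**Lemma 4.10 (Margin Budget).** Every pure $g\in\mathcal C_m$ satisfies

$$\sum_{k=1}^K(b_k)_+^{1/3}\le2.5\,J_*\Lambda^{1/3}.$$

In particular, at most $4J_*$ features have $b_k>\Lambda/4$.

**Balancing Gain and Leak.** By the budget, learning a fraction $j$ of the features at constant margin needs a leak of order $(j/\rho)^3$. An abandoned sample then costs order $\Lambda$ if the teacher is confident on it, and order $\Lambda^2$ otherwise. Informally, the student minimizes

$$-j+A(j/\rho)^3+(j/\rho)^6\qquad\text{over } 0\le j\le A,$$

which gives the three branches.

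**Excluding Small Margins.** The loss barely notices features with tiny positive margins, but accuracy counts them. We show that a minimizer has only $O(m\log^2K)$ such features. Otherwise we could delete most of them and enlarge the weights of the rest. Random sampling lets us do this without enlarging the set of filter responses that a perturbation can produce. Because the activation is cubic, the exchange lowers the loss.

## 5. Comparison with Reported Experiments

We ran no experiments, so the comparison is qualitative. Theorems 4.6 and 4.7 give the dependence on capacity and radius described in Section 3. When feature frequencies are distinct, Proposition 4.9(2) makes the unlearnable sets of all optimal AT students nested. This is consistent with the observed overlap.

Theorem 4.8 has the shape reported by Zi et al. (2021). Its falling branch also agrees with the entropy criterion of Lee and Chung (2026), since teachers that are uncertain on more of the unlearnable set do better. The theorem does not explain the train–test gap in their experiments. Their memorization mechanism addresses that gap, and both effects may be present.

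## 6. Conclusion

A narrow first layer and an $\ell_\infty$ adversary suffice to create an unlearnable set. For the cubic student, confident supervision on this set reduces the number of features learned elsewhere. Uncertain supervision limits the damage, and masking removes it up to a constant factor.

The saturation law uses coordinate features of comparable frequency and an activation without a dead zone. It does not cover teacher margins strictly between 0 and 1. Whether gradient descent attains its lower bound remains open.

## Impact Statement

This is a theoretical study of a stylized model. Its exponents should not be read as guarantees for deployed networks.

## Appendix A. Proof Preliminaries

### A.1 Cited Results

**Lewis position (Lewis, 1978).** Let nonzero vectors $v_1,\dots,v_n$ span $\mathbb R^r$. After an invertible linear map, $v_k=c_k\theta_k$ with $c_k>0$, $\|\theta_k\|_2=1$ and $\sum_kc_k\theta_k\theta_k^\top=I$. In particular, $\sum_kc_k=r$.

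**Grothendieck's inequality (constant from Krivine, 1979).** For a real matrix $B$ and unit vectors $\theta_j,\theta'_k$,

$$\sum_{j,k}B_{jk}\langle\theta_j,\theta'_k\rangle\le1.79\max_{\|x\|_\infty,\|u\|_\infty\le1}x^\top Bu.$$

**Contraction (Ledoux and Talagrand, 1991).** Let $\varepsilon_k$ be independent uniform signs, and let $\phi_k$ be 1-Lipschitz with $\phi_k(0)=0$. For bounded $\mathcal U\subset\mathbb R^n$,

$$\mathbb E\sup_{a\in\mathcal U}\sum_k\varepsilon_k\phi_k(a_k)\le\mathbb E\sup_{a\in\mathcal U}\sum_k\varepsilon_ka_k.$$

### A.2 Properties of the Student

The class $\mathcal C_m$ is closed under scalar multiples and linear substitutions of the variables.

Every $g\in\mathcal C_m$ can be written as $g(x)=\varphi(Vx)$, with $\varphi$ a cubic form and $V\in\mathbb R^{m\times d}$. To see this, let $Q$ be the symmetric trilinear form with $Q(x,x,x)=g(x)$. The linear map $x\mapsto Q(x,\cdot,\cdot)$ has rank at most $m$ for networks, and hence for their limits. Take $V$ with the same kernel.

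Let $g^\circ(x)=g(x_1,\dots,x_K,0,\dots,0)$, which is a pure form in $\mathcal C_m$. The adversary may zero the last $d-K$ coordinates of every patch and still attack the first $K$ freely. So every sample with feature $k$ satisfies

$$\mu_g(X,y)\le\mu_k(g^\circ).\tag{2}$$

### A.3 Properties of the Loss

Let $\vartheta_k=\sigma(\gamma_k)-\frac12$. Then $\vartheta_k\in[0.23,0.5]$ on $\mathcal T$, and $\vartheta_k=0$ elsewhere. Since $\ell(z)=\log(2\cosh(z/2))-z/2$,

$$E(g):=L(g)-\log2=\mathbb E\,h_k(\mu_g),\qquad h_k(\mu)=\log\cosh(\mu/2)-\vartheta_k\mu.$$

We have $h_k'(\mu)=\sigma(\mu)-\sigma(\gamma_k)$. Thus $h_k$ strictly decreases up to $\gamma_k$ and strictly increases afterwards.

Define the clipped loss $\bar h_k(\mu)=h_k(\min\{\mu,\gamma_k\})$. It is nonincreasing and 1-Lipschitz, vanishes at zero, and is at least $-\log 2$. Hence

$$h_k(\mu)\ge\bar h_k(\mu)\ge-\min\{1,\mu_+\}\ge-\mu_+^{1/3}.\tag{3}$$

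For pure $g$, set $\bar E(g)=\sum_k\pi_k\bar h_k(\mu_k)$. By (2), every $g\in\mathcal C_m$ satisfies

$$E(g)\ge\mathbb E\,\bar h_k(\mu_g)\ge\bar E(g^\circ).\tag{4}$$

## Appendix B. Robust Capacity

For a polynomial or multilinear form, $\|\cdot\|$ denotes its largest absolute value with all arguments in the unit $\ell_\infty$ ball.

**Lemma B.1 (Diagonal of a Low-Rank Cubic).** Let $g(x)=\varphi(Vx)$ be a cubic form, where $V$ has $m$ rows. Then

$$\sum_k|g(e_k)|^{1/3}\le2.5\,m^{2/3}\|g\|^{1/3}.$$

*Proof.* Discard the zero columns of $V$, for which $g(e_k)=0$. Put the remaining columns $v_k$ in Lewis position within their span. Then $\sum_kc_k\le m$ and

$$v_k=c_k\sum_j\langle\theta_j,\theta_k\rangle v_j.$$

Let $B$ be any bilinear form with $B(x,\cdot)=0$ for $x\in\ker V$. The last identity gives

$$B(e_k,e_k)/c_k=\sum_j\langle\theta_j,\theta_k\rangle B(e_j,e_k).$$

Apply Grothendieck's inequality with $\theta'_k=\pm\theta_k$, choosing the sign of $B(e_k,e_k)$. This yields

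$$\sum_k\frac{|B(e_k,e_k)|}{c_k}\le1.79\,\|B\|.\tag{5}$$

We use (5) twice. Let $Q$ be the symmetric trilinear form of $g$. For $\|x\|_\infty\le1$, the choice $B=Q(x,\cdot,\cdot)$ gives $\sum_k|Q(x,e_k,e_k)|/c_k\le1.79\|Q\|$. Therefore the bilinear form

$$B'(x,u)=\sum_ku_k\,Q(x,e_k,e_k)/c_k$$

has $\|B'\|\le1.79\|Q\|$. It also vanishes for $x\in\ker V$. Applying (5) to $B'$, and using the polarization bound $\|Q\|\le\frac{3^3}{3!}\|g\|$, we obtain

$$\sum_k\frac{|g(e_k)|}{c_k^2}\le1.79^2\cdot4.5\,\|g\|\le2.5^3\|g\|.$$

Hölder's inequality finishes the proof:

$$\sum_k|g(e_k)|^{1/3}\le\Big(\sum_k\frac{|g(e_k)|}{c_k^2}\Big)^{1/3}\Big(\sum_kc_k\Big)^{2/3}.\qquad\blacksquare$$

*Proof of Lemma 4.10.* We have $b_k\le\alpha^3g(e_k)$ and $\alpha^3\|g\|=\kappa\Lambda$, so Lemma B.1 gives the budget. If $\Lambda>0$, at most $2.5\cdot4^{1/3}J_*\le4J_*$ features have $b_k>\Lambda/4$. If $\Lambda=0$, then $g=0$ and there are none. $\blacksquare$

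**Lemma B.2 (Block Networks).** For every $S\subseteq[K]$ of size $J$, there is a pure network of width $m$ with

$$\Lambda\le\begin{cases}J/\kappa,&J\le m,\\ 4(J/J_*)^3,&J>m.\end{cases}$$

Its margins satisfy $(1-\Lambda^{1/3})^3-\Lambda\le\mu_k\le1$ for $k\in S$, and $\mu_k=-\Lambda$ for $k\notin S$. In particular, it is robust on $S$ if $\Lambda<1/8$.

*Proof.* Split $S$ into at most $m$ blocks $B$ of size at most $s=\lceil J/m\rceil$, and set

$$g(x)=\alpha^{-3}\sum_B\Big(\sum_{k\in B}x_k\Big)^3.$$

Then $G=\sum_B(|B|\epsilon/\alpha)^3$, so $\Lambda\le Js^2/\kappa$. Here $s=1$ if $J\le m$, and $s\le2J/m$ otherwise. For $k\in B$ we have $1\ge b_k\ge(1-|B|\epsilon/\alpha)^3-G$, where $|B|\epsilon/\alpha\le\Lambda^{1/3}$. For $k\notin S$ we have $b_k=-G$. Now use (1). $\blacksquare$

*Proof of Theorem 4.6.* Let $R$ be the set of features that occur in robustly classified samples. By (1) and (2), the form $g^\circ$ has $b_k>\Lambda/2$ on $R$. Lemma 4.10 gives $|R|\le4J_*$.

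Next restrict $g^\circ$ to the coordinates in $R$. This keeps the values $g^\circ(e_k)$ for $k\in R$ and does not increase the norm. Lemma B.1 with $m=|R|$ gives, in the same way, $|R|\le4|R|^{2/3}\kappa^{1/3}$. Hence $|R|\le64\kappa$.

For the second part, the network of Lemma B.2 has $\Lambda\le1/16$. $\blacksquare$

*Proof of Theorem 4.7.* Let $s=\lceil\alpha/(2\epsilon)\rceil-1$, and suppose that feature $k$ is learned. We claim that no $\delta$ with $\|\delta\|_\infty\le\epsilon$ satisfies $W\delta=\frac\alpha2We_k$. Otherwise the attacked positive input $(\alpha e_k-\delta,-\delta,0,\dots)$ and the attacked negative input $(\delta,-\alpha e_k+\delta,0,\dots)$ would have the same filter responses.

By strict separation, some $u$ in the row space of $W$ has $\frac\alpha2u_k>\epsilon\|u\|_1$. Normalizing $u_k=1$ gives $\sum_{j\ne k}|u_j|<s$. For $s=0$ this is impossible. For $s\ge1$, stack these vectors and keep only the columns of learned features. The resulting square matrix has rank at most $m$, so Lemma D.2 bounds its size by $ms$.

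Conversely, let the filters be indicators of disjoint blocks of at most $s$ features. Let $F$ sum the activation $\operatorname{sign}(z)(|z|-s\epsilon)_+$ over filters and patches. Under attack, the response $z$ that carries the signal satisfies $yz\ge\alpha-s\epsilon>s\epsilon$. Every other response satisfies $|z|\le s\epsilon$. So all features in the blocks are learned. $\blacksquare$

## Appendix C. The Saturation Law

Condition 4.5 is assumed throughout. It implies $K\ge C$, $\kappa\ge CK$ and $J_*\ge C^{1/3}$.

### C.1 Control of the Leak

**Lemma C.1 (Small Leak).** If $g\in\mathcal C_m$ is pure and $\bar E(g)\le0$, then $\Lambda<1$ and $\rho\Lambda^{1/3}\lesssim\Psi$. Consequently, for every $\tau>0$,

$$\pi\{k:b_k\ge\tau\}\lesssim\tau^{-1/3}\Psi.\tag{6}$$

*Proof.* We may assume $\Lambda>0$. By (C1) and Lemma 4.10,

$$\sum_k\pi_k(b_k)_+^{1/3}\le5\rho\Lambda^{1/3}.\tag{7}$$

Also, the set $N=\{k:b_k>\Lambda/4\}$ has mass at most $8\rho\le\frac12$. For $k\notin N$, (1) gives $\mu_k\le-\Lambda/4$, so

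$$\bar h_k(\mu_k)\ge\log\cosh(\Lambda/8)+\vartheta_k\Lambda/4.$$

For $k\in N$, (3) gives $\bar h_k(\mu_k)\ge-b_k^{1/3}$. Summing and using $\bar E(g)\le0$, we get

$$\tfrac12\log\cosh(\Lambda/8)+\tfrac1{20}(A-8\rho)_+\Lambda\le5\rho\Lambda^{1/3}.$$

The first term is $\gtrsim\min\{\Lambda,\Lambda^2\}$. If $\Lambda\ge1$, this forces $\Lambda^{2/3}\lesssim\rho$, which contradicts (C2). Hence $\Lambda<1$ and $\Lambda^{1/3}\lesssim\rho^{1/5}$.

If $A\ge16\rho$, the second term gives $\Lambda^{1/3}\le(200\rho/A)^{1/2}$. If $A<16\rho$, the same bound follows from $\Lambda<1$. Thus $\rho\Lambda^{1/3}\lesssim\Psi$. Markov's inequality applied to (7) gives (6). $\blacksquare$

### C.2 Reduction to the Clipped Objective

The loss $h_k$ penalizes margins above the teacher's margin. The next lemma removes all such excesses at once.

**Lemma C.2 (Trimming).** For every pure $g\in\mathcal C_m$, there is a pure $g'\in\mathcal C_m$ with $h_k(\mu_k(g'))\le\bar h_k(\mu_k(g))$ for all $k$.

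*Proof.* For $t\in[0,1]^K$, let $g_t(x)=g(t_1x_1,\dots,t_Kx_K)$. The map

$$t\mapsto\Big(\min\big\{1,\max\{0,\ t_k+\gamma_k-\mu_k(g_t)\}\big\}\Big)_{k\in[K]}$$

is continuous from $[0,1]^K$ to itself. By Brouwer's theorem it has a fixed point $t$. There are three cases.

- If $t_k=1$, then $\mu_k(g_t)\le\gamma_k$. Also $\mu_k(g_t)\ge\mu_k(g)$, because shrinking the other coordinates only restricts the adversary.
- If $0<t_k<1$, then $\mu_k(g_t)=\gamma_k$.
- If $t_k=0$, then $0\le\gamma_k\le\mu_k(g_t)=-\Lambda(g_t)\le0$, so again $\mu_k(g_t)=\gamma_k$.

In each case $g'=g_t$ satisfies the claim. $\blacksquare$

**Lemma C.3 (Structure of Minimizers).** $E$ attains its minimum on $\mathcal C_m$. If $g$ is a minimizer, then $g^\circ$ minimizes $\bar E$ among pure forms, $\bar E(g^\circ)=E(g)$, and almost surely

$$\mu_g(X,y)=\min\{\mu_k(g^\circ),\gamma_k\}.\tag{8}$$

*Proof.* The set of pure forms in $\mathcal C_m$ with $\bar E\le0$ is closed and contains $0$. It is bounded by Lemma C.1, since $\Lambda$ is a norm on pure forms. So $\bar E$ attains its minimum. By Lemma C.2 and (4), $E$ attains the same minimum.

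For a minimizer $g$, both inequalities in (4) are therefore equalities. The first forces $\mu_g\le\gamma_k$ almost surely. The second gives $\bar h_k(\mu_g)=\bar h_k(\mu_k(g^\circ))$ almost surely. Since $h_k$ is strictly decreasing up to $\gamma_k$, (8) follows. $\blacksquare$

### C.3 The Value of the Objective

**Lemma C.4 (A Comparison Student).** Let $a=\min\{A,\Psi\}$. Then

$$\min E\le-\max\Big\{\frac a{1920},\ \frac1{48K}\Big\}.$$

*Proof.* Let $J=\lceil aK/40\rceil$ and $j=J/K$. Since $aK\le AK\le2|\mathcal T|$, we have $1\le J\le|\mathcal T|$. Take the block network of a set $S\subseteq\mathcal T$ of size $J$. We claim that

$$\Lambda\le10^{-3},\qquad\Lambda^2+A\Lambda\le j/24.\tag{9}$$

If $J\le m$, then $\Lambda\le J/\kappa\le j/C$, and (9) holds. If $J>m$, then $J\ge2$, so $j\le a/20\le\rho/20$. In this case $\Lambda\le4(j/\rho)^3\le10^{-3}$, and

$$\frac{\Lambda^2}j\le\frac{16j^5}{\rho^6}\le\frac{16}{20^5},\qquad\frac{A\Lambda}j\le\frac{4Aj^2}{\rho^3}\le\frac1{100}.$$

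This proves (9).

By Lemma B.2, $\mu_k\in[\frac12,1]$ on $S$. Using $\log\cosh z\le z^2/2$, we get for $k\in S$

$$h_k(\mu_k)\le h_k(\tfrac12)\le\tfrac1{32}-0.115\le-\tfrac1{12}.$$

The set $S$ has mass at least $j/2$. The other features contribute at most $\Lambda^2/8+A\Lambda/2\le j/48$ in total. Hence $E\le-j/48$. Finally, $j\ge\max\{a/40,1/K\}$. $\blacksquare$

### C.4 Features with Small Margins

**Lemma C.5 (Few Small Margins).** Let $g$ minimize $\bar E$ among pure forms in $\mathcal C_m$, and let $\tau_0=40^{-3}/2$. Then

$$\big|\{k\in\mathcal T:\mu_k>0,\ b_k\le\tau_0\}\big|\lesssim m\log^2K.$$

*Proof.* **Step 1: Dyadic levels.** By (3), (7), and Lemmas C.3 and C.4,

$$-5\rho\Lambda^{1/3}\le\bar E(g)\le-\frac1{48K}.$$

Thus $\Lambda\ge(240K)^{-3}$. The features in question have $\Lambda/2<b_k\le\tau_0$, so they are covered by $O(\log K)$ sets of the form

$$D=\{k\in\mathcal T:\mu_k>0,\ \beta<b_k\le2\beta\},\qquad 0<2\beta\le\tau_0.$$

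It suffices to show that $n=|D|<1280^2\,m\log(2K)$ for each such set. Suppose otherwise.

**Step 2: An exchange.** Write $g(x)=\varphi(\sum_kx_kv_k)$ with $v_k\in\mathbb R^m$, and let $Z=\epsilon\sum_k[-v_k,v_k]$. Then

$$G=\max_{z\in Z}\varphi(z),\qquad b_k=\min_{z\in Z}\varphi(\alpha v_k+z).$$

The vectors $v_k$ with $k\in D$ are nonzero, because $b_k>0$. Lemma D.1 gives a set $S\subseteq D$ with $|S|\ge n/320$ and

$$40\sum_{k\in S}|\langle v_k,u\rangle|\le\sum_{k\in D}|\langle v_k,u\rangle|\quad\text{for all }u.$$

Set $t_k=40$ on $S$, $t_k=0$ on $D\setminus S$, and $t_k=1$ elsewhere. Let $g'(x)=g(t_1x_1,\dots,t_Kx_K)$, which lies in $\mathcal C_m$. Comparing support functions gives

$$Z':=\epsilon\sum_kt_k[-v_k,v_k]\subseteq Z.$$

In particular $G'\le G$, where primes refer to $g'$.

**Step 3: The change in loss.** For $k\notin D$, the inclusion gives $\mu'_k\ge\mu_k$, so the clipped loss does not increase.

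For $k\in D\setminus S$, we have $\mu'_k=-PG'\ge-\Lambda$. Also $b_k>G$, because $\mu_k>0$. The margin therefore falls by at most $\mu_k+\Lambda=b_k+G\le4\beta$. These features increase $\bar E$ by at most $8\beta n/K$.

For $k\in S$, homogeneity and the inclusion $Z/40\subseteq Z$ give

$$b'_k\ge\min_{z\in Z}\varphi(40\alpha v_k+z)=40^3\min_{z\in Z}\varphi(\alpha v_k+z/40)\ge40^3b_k.$$

Hence $\mu'_k\ge\mu_k+(40^3-1)b_k$. The interval from $\mu_k$ to this lower bound lies in $[0,\frac12]$. On that interval the slope of $\bar h_k$ is at most $\sigma(\frac12)-\sigma(1)<-\frac1{10}$. These features decrease $\bar E$ by at least

$$\frac1{2K}\cdot\frac n{320}\cdot\frac{(40^3-1)\beta}{10}>\frac{9\beta n}K.$$

So $\bar E(g')<\bar E(g)$, a contradiction. $\blacksquare$

### C.5 Proofs of the Main Results

*Proof of Theorem 4.8.* Minimizers exist by Lemma C.3. Let $g$ be one. By (3), $E(g)\ge-\operatorname{Acc}(g)$. Lemma C.4 then gives

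$$\operatorname{Acc}(g)\ge\min\{A,\Psi\}/1920.$$

By (8), $\operatorname{Acc}(g)=\pi\{k\in\mathcal T:\mu_k(g^\circ)>0\}$, which is at most $A$. Split this set according to whether $b_k>\tau_0$. By (6) and Lemma C.5,

$$\operatorname{Acc}(g)\lesssim\Psi+\frac{m\log^2K}K.$$

Finally, (C3) gives $\Psi\ge\rho^{3/2}=\frac mK\sqrt{\kappa/K}\ge\frac{m\log^2K}K$. $\blacksquare$

*Proof of Proposition 4.9.* (1) By (4), $\bar E(g^\circ)\le E(g)\le0$. Since $\mu_g\le b_k(g^\circ)$, the claim follows from (6).

(2) The first claim follows from (8). Suppose the minimizer is robust on $k$ but not on $j$. Then $\gamma_j=\gamma_k\ge1$ and $\mu_k(g^\circ)>0\ge\mu_j(g^\circ)$. Swapping coordinates $j$ and $k$ swaps these two margins and fixes the others. Since $\pi_j>\pi_k$, this strictly lowers $\bar E$, contradicting Lemma C.3.

(3) We have $|\mathcal T|\ge J_*/8$, so $A\ge\rho/16$. Also $|\mathcal T|\le\min\{J_*/4,\kappa/16\}$, so the block network of $\mathcal T$ has positive margins on $\mathcal T$. Multiply it by an arbitrarily large constant and apply Lemma C.2. This shows that the infimum of the masked objective is $\sum_{k\in\mathcal T}\pi_k(\log2+\inf h_k)$.

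For $k\in\mathcal T$ we have $\inf h_k\le-\frac1{12}$, while $h_k(\mu)\ge0$ for $\mu\le0$. So at excess loss $\eta$, the samples with $k\in\mathcal T$ and $\mu_g\le0$ have mass at most $12\eta$. $\blacksquare$

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Subsampling).** Let $v_1,\dots,v_n\in\mathbb R^m$ be nonzero, with $n\ge1280^2\,m\log(2n)$. There is a set $S\subseteq[n]$ with $|S|\ge n/320$ such that

$$40\sum_{k\in S}|\langle v_k,u\rangle|\le\sum_{k=1}^n|\langle v_k,u\rangle|\quad\text{for all }u.$$

*Proof.* The statement is invariant under invertible linear maps, so we work in the span of the vectors, in Lewis position. Let $\mathcal U=\{u:\sum_k|\langle v_k,u\rangle|\le1\}$. Since $u=\sum_j\langle v_j,u\rangle\theta_j$, we have $\mathcal U\subseteq\operatorname{conv}\{\pm\theta_j\}$.

The set $I=\{k:c_k\le2m/n\}$ has at least $n/2$ elements. For every $j$,

$$\sum_{k\in I}\langle v_k,\theta_j\rangle^2\le\frac{2m}n\sum_kc_k\langle\theta_k,\theta_j\rangle^2=\frac{2m}n.$$

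Include each $k\in I$ in $S$ independently with probability $q=1/80$, and let $\xi_k$ be its indicator. Set

$$Y=\sup_{u\in\mathcal U}\sum_{k\in I}(\xi_k-q)|\langle v_k,u\rangle|\ge0.$$

Symmetrization, contraction with $\phi_k(z)=\xi_k|z|$, and the sub-Gaussian maximal inequality give

$$\mathbb EY\le2\,\mathbb E\max_j\Big|\sum_{k\in I}\varepsilon_k\langle v_k,\theta_j\rangle\Big|\le4\sqrt{\frac{m\log(2n)}n}\le\frac q4.$$

By Markov's inequality, $\Pr[Y>q]\le\frac14$. By Chebyshev's inequality, $\Pr[|S|<n/320]\le640/n<\frac14$. Outside these two events, $\sum_{k\in S}|\langle v_k,u\rangle|\le2q=\frac1{40}$ on $\mathcal U$. Homogeneity gives the claim. $\blacksquare$

**Lemma D.2 (Rank under Weak Diagonal Dominance).** Let $s\ge1$ be an integer. Suppose that $U\in\mathbb R^{n\times n}$ has unit diagonal and $\sum_{k\ne j}|U_{jk}|<s$ for every $j$. Then $n\le s\cdot\operatorname{rank}U$.

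*Proof.* The case $n=1$ is trivial. Otherwise choose $\lambda<s$ larger than all the off-diagonal row sums. Choose a matrix $B$ with zero diagonal, with $B_{jk}>|U_{jk}|$ for $j\ne k$, and with every row sum equal to $\lambda$. The stochastic matrix $B/\lambda$ is irreducible, so it has a positive stationary distribution $\nu$. The symmetric weights $\omega_{jk}=\nu_jB_{jk}+\nu_kB_{kj}$ then satisfy $\sum_k\omega_{jk}=2\lambda\nu_j$.

Partition $[n]$ into $s$ classes, possibly empty, so as to minimize the total weight within classes. Moving one index cannot lower this total. Hence each $j$ has weight at most $2\lambda\nu_j/s<2\nu_j$ to its own class $I$.

For nonzero $x$ supported on $I$, the inequality $|x_jx_k|\le(x_j^2+x_k^2)/2$ gives

$$\sum_{j,k\in I}\nu_jU_{jk}x_jx_k\ge\sum_{j\in I}x_j^2\Big(\nu_j-\frac12\sum_{k\in I}\omega_{jk}\Big)>0.$$

So the principal submatrix of $U$ on each class is nonsingular, and each class has at most $\operatorname{rank}U$ elements. $\blacksquare$

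**Remark D.3 (Analog Codes).** Roth (2020, Problem 1) asked for which $1\le k<n$ every $k$-dimensional subspace of $\mathbb R^n$ contains a nonzero vector whose two largest absolute entries have ratio at least $s=\lceil k/(n-k)\rceil$. Jiang et al. (2026) proved the bound without the ceiling, which settles the case where $n-k$ divides $k$.

Lemma D.2 shows that the property holds for all $k$ and $n$. Write the subspace as the kernel of a matrix with $n-k$ rows and columns $v_j$. If no such vector exists, then $sv_i\notin\sum_{j\ne i}[-v_j,v_j]$ for every $i$. Separation gives, for each $i$, a row-space vector $u$ with $u_i=1$ and $\sum_{j\ne i}|u_j|<s$. The lemma then yields $n\le s(n-k)$, which contradicts $s<n/(n-k)$.
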